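# Linear complementarity formulations of minimal order for root-finding of piecewise-affine functions in abs-normal form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise-affine equations arise in nonsmooth models and in ReLU networks, and can be stored in abs-normal form. Zhang and Khan showed that a system of $m$ such equations in $n$ unknowns, with $s$ absolute values, is equivalent to a mixed linear complementarity problem. They reduced it to a standard linear complementarity problem (LCP) of order $s$ when $m=n$ and one particular matrix is nonsingular. We remove both hypotheses and determine how large the LCP must be. Let $r$ be the largest rank of a Jacobian obtained by fixing the signs inside the absolute values. An LCP of order $s$ suffices if $r=m=n$, and one of order $s+\max(m,n)-r+1$ suffices otherwise. Among formulations that, like Zhang and Khan's, are uniform in the constant terms, these orders are optimal for all $m,n,s$ and $r\ge1$. Our construction is also minimal for almost every individual form. When the constant terms are fixed, order $s+n-r+1$ suffices, whatever the number of equations. All constructions take polynomial time.

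## 1 Introduction

Models that switch between regimes often lead to equations built from smooth operations and absolute values. Algorithmic differentiation approximates such equations locally by piecewise-affine ones, and delivers them in the *abs-normal form* of Griewank et al. [8]. The number $s$ of absolute values measures the combinatorial difficulty of this form.

One way to solve these equations is to pass them to a complementarity solver. The standard LCP [4] is a convenient target, since most pivoting methods and existence results are stated for it. Griewank et al. [8] obtained an LCP of order $s$ for square systems under two nonsingularity assumptions. Zhang and Khan [16] obtained a mixed LCP (MLCP) for every system, and an LCP of order $s$ for square systems under a single nonsingularity assumption. That assumption already fails for $|x+1|-|x-1|=1$. In this article we construct small LCPs for every abs-normal form, and prove matching lower bounds on their order. The lower bounds cover arbitrary LCPs from which the roots are recovered affinely.

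Several general reductions to LCPs are known. Eaves and Lemke [6] related LCPs to piecewise-linear systems. Prokopyev [11] recast arbitrary absolute value equations as LCPs, and another such reduction, which triples the dimension, appears in [10, Section 3]. Mixed, horizontal and extended LCPs were converted to standard ones in [1, 5]. Indeed, splitting each free variable and each equation of Zhang and Khan's MLCP in two gives order $s+2\max(m,n)$. Thus the existence of some LCP is not new; our contribution concerns its order. The closest technique is the search for a nonsingular complementary basis, studied by Anstreicher et al. [2] using matroid intersection, and by Tütüncü and Todd [15]. Our construction for $r=m=n$ applies their idea. To our knowledge, the orders obtained in the other cases, and the lower bounds, are new.

Section 2 recalls the abs-normal form and the result of Zhang and Khan. Section 3 gives the new formulations, and Section 4 proves the lower bounds. Section 5 shows how to compute the formulations, and Section 6 works through two examples.

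## 2 Preliminaries

### 2.1 Notation

Absolute values and inequalities act on vectors componentwise. A vector of ones is written $e$, and $v_B$ is the subvector of $v$ with indices in $B$. The bracket $[m>r]$ equals $1$ if $m>r$ and $0$ otherwise. A *signature matrix* is a diagonal matrix with diagonal entries $\pm1$.

We write $0\le w\perp u\ge0$ when $w,u\ge 0$ and $w^{\mathsf T}u=0$. For $M\in\mathbb R^{N\times N}$ and $q\in\mathbb R^N$, the LCP of *order* $N$ has the solution set
$$\operatorname{SOL}(q,M):=\{\lambda\in\mathbb R^N:\ 0\le\lambda\perp q+M\lambda\ge0\}.$$

### 2.2 Abs-normal forms

**Definition 2.1** (from [8]). An *abs-normal form* of $f:\mathbb R^n\to\mathbb R^m$ is a representation
$$z=c+Zx+L|z|,\qquad f(x)=b+Jx+Y|z|,\tag{2.1}$$
where $z\in\mathbb R^s$ and $L$ is strictly lower triangular.

Forward substitution determines the *switching vector* $z$ uniquely from $x$.

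**Example 1.** The function $f(x)=|x+1|-|x-1|-1$ has the form (2.1) with
$$c=\begin{bmatrix}1\\-1\end{bmatrix},\quad Z=\begin{bmatrix}1\\1\end{bmatrix},\quad L=0,\quad b=-1,\quad J=0,\quad Y=\begin{bmatrix}1&-1\end{bmatrix}.$$

**Assumption 2.1.** The function $f:\mathbb R^n\to\mathbb R^m$ is given in the form (2.1), with $m,n\ge1$ and $s\ge0$.

**Definition 2.2.** An *LCP formulation* of order $N$ consists of an LCP $(q,M)$ of order $N$, a vector $p$, and a matrix $X$, for which
$$f^{-1}(0)=\{p+X\lambda:\ \lambda\in\operatorname{SOL}(q,M)\}.$$
It is *one-to-one* if distinct solutions give distinct roots. For given $(Z,L,J,Y)$, a *uniform* formulation is a family of formulations, one for every $(b,c)$, in which $M$ and $X$ are fixed while $q$ and $p$ are affine in $(b,c)$.

In these terms, the result that we improve reads as follows.

**Proposition 2.1** (from [16, Theorem 3.1]). *Suppose that Assumption 2.1 holds, that $m=n$, and that $\tilde J:=J+Y(I-L)^{-1}Z$ is nonsingular. Then there is a uniform LCP formulation of order $s$.*

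In Example 1 we have $J=\tilde J=0$, so neither this proposition nor the LCP of [8] applies.

## 3 New root-finding formulations

The matrix $\tilde J$ is the Jacobian obtained by treating every $z_i$ as positive. We allow all choices of signs. For each signature matrix $\Sigma$, the triangular matrix $\Sigma-L$ is invertible.

**Definition 3.1.** Under Assumption 2.1, define
$$\begin{aligned}
c_\Sigma&:=(\Sigma-L)^{-1}c, & Z_\Sigma&:=(\Sigma-L)^{-1}Z, & L_\Sigma&:=(\Sigma-L)^{-1}(\Sigma+L),\\
b_\Sigma&:=b+Yc_\Sigma, & J_\Sigma&:=J+YZ_\Sigma, & Y_\Sigma&:=Y(I+L_\Sigma).
\end{aligned}$$
The *rank* of the form is $r:=\max_\Sigma\operatorname{rank}J_\Sigma$. The form is *reduced* if $\ker Z\cap\ker J=\{0\}$. Set $\nu:=0$ if it is reduced, and $\nu:=1$ otherwise.

For $\Sigma=I$ these are the auxiliary quantities of [16], and the $J_\Sigma$ are the Jacobians studied in [8]. For every $\Sigma$,
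$$\ker Z_\Sigma\cap\ker J_\Sigma=\ker Z\cap\ker J.\tag{3.1}$$
Hence a form with $r=n$ is reduced, and a reduced form has $n-r\le s$. Taking a Schur complement also gives
$$\operatorname{rank}A_\Sigma=s+\operatorname{rank}J_\Sigma,\qquad\text{where}\quad A_\Sigma:=\begin{bmatrix}Z&L-\Sigma\\J&Y\end{bmatrix}.\tag{3.2}$$

The next lemma is the argument behind the MLCP of [16], with signs inserted.

**Lemma 3.1.** *Suppose that Assumption 2.1 holds, and fix $\Sigma$ and $x$. Exactly one $w\in\mathbb R^s$ satisfies*
$$0\le w\perp u\ge0,\qquad\text{where}\quad u:=c_\Sigma+Z_\Sigma x+L_\Sigma w.$$
*For this $w$, we have $|z|=u+w$ and $f(x)=b_\Sigma+J_\Sigma x+Y_\Sigma w$.*

*Proof.* The map $(u,w)\mapsto z:=\Sigma(u-w)$ is a bijection from the pairs with $0\le w\perp u\ge0$ onto $\mathbb R^s$, and it gives $|z|=u+w$. The equation defining $u$ is equivalent to $\Sigma(u-w)=c+Zx+L(u+w)$. This is the first equation of (2.1), which has exactly one solution $z$. Substituting $|z|=u+w$ into the second equation completes the proof. ∎

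If $\Sigma$ is chosen so that $\Sigma z=|z|$, then $w=0$. Therefore
$$f(\mathbb R^n)\subset\bigcup_\Sigma\,(b_\Sigma+\operatorname{range}J_\Sigma).\tag{3.3}$$

### 3.1 A uniform formulation

Eliminating $r$ unknowns leaves $n-r$ unknowns and $m-r$ equations. The leftover unknowns need only LCP variables, and the leftover equations need only LCP slacks. They can therefore share the same complementary pairs.

**Definition 3.2.** Under Assumption 2.1, set
$$k:=n-r,\qquad h:=\max\{k+\nu,\ m-r+[m>r]\}.$$
Choose $\Sigma$ with $\operatorname{rank}J_\Sigma=r$. Let $R$ index $r$ independent rows of $J_\Sigma$, and let $\bar R$ index the other rows. Complete the rows in $R$ to a basis of $\mathbb R^n$ using $k$ further rows, indexed by $B$. Take these from $Z_\Sigma$ if $\nu=0$, as (3.1) permits, and from the identity matrix if $\nu=1$.

For $\lambda=(w,y)\in\mathbb R^s\times\mathbb R^h$, let $x(\lambda)$ be the unique solution $x$ of
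$$(b_\Sigma+J_\Sigma x+Y_\Sigma w)_R=0,\qquad
\begin{cases}(c_\Sigma+Z_\Sigma x+L_\Sigma w)_B=(y_1,\dots,y_k)&\text{if }\nu=0,\\
x_B=(y_1,\dots,y_k)-y_{k+1}e&\text{if }\nu=1.\end{cases}\tag{3.4}$$
Define
$$u(\lambda):=c_\Sigma+Z_\Sigma x(\lambda)+L_\Sigma w,\qquad
g(\lambda):=(b_\Sigma+J_\Sigma x(\lambda)+Y_\Sigma w)_{\bar R},\qquad
\tau(y):=\sum_{i>k+\nu}y_i.$$
Finally, define the linear map $E:\mathbb R^{m-r}\to\mathbb R^h$ by $Eg:=(g,-e^{\mathsf T}g,0,\dots,0)$ if $m>r$, and by $Eg:=0$ if $m=r$.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds. Then $f(x)=0$ if and only if $x=x(\lambda)$ for a solution $\lambda=(w,y)$ of the LCP*
$$\begin{aligned}0\le w&\perp u(\lambda)\ge0,\\ 0\le y&\perp Eg(\lambda)-\tau(y)e\ge0.\end{aligned}\tag{3.5}$$
*This is a uniform formulation of order*
$$N_{\rm unif}:=s+\max\{n-r+\nu,\ m-r+[m>r]\},$$
*with $q$ and $p$ linear in $(b,c)$. It is one-to-one if the form is reduced.*

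*Proof.* The choices of $\Sigma$, $R$ and $B$ do not involve $(b,c)$. The vector $x(\lambda)$ and both slacks in (3.5) are jointly linear in $(b,c,\lambda)$. This gives the claimed order and the claimed dependence on $(b,c)$.

For the "only if" part, let $x$ be a root, and take $w$ and $u$ from Lemma 3.1. If $\nu=0$, set $(y_1,\dots,y_k):=u_B$. If $\nu=1$, set $y_{k+1}:=\|x_B\|_\infty$ and $(y_1,\dots,y_k):=x_B+y_{k+1}e$. Set the remaining components of $y$ to zero. Then $y\ge0$, and $x$ satisfies (3.4), so $x=x(\lambda)$. Moreover, $g(\lambda)=0$ and $\tau(y)=0$. Hence $\lambda$ solves (3.5).

For the "if" part, let $\lambda$ solve (3.5). The components of $Eg(\lambda)$ sum to zero, so summing the second slack gives $-h\tau(y)\ge0$. Since $y\ge0$, it follows that $\tau(y)=0$. Then $Eg(\lambda)$ is nonnegative with zero sum, and so $g(\lambda)=0$. (Both conclusions are trivial if $h=0$.) By the first line of (3.5) and Lemma 3.1,
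$$f(x(\lambda))=b_\Sigma+J_\Sigma x(\lambda)+Y_\Sigma w.$$
The components in $R$ vanish by (3.4), and the others form $g(\lambda)=0$.

Finally, suppose that $\nu=0$. A root determines $w$ and $u$ by Lemma 3.1, and hence determines $(y_1,\dots,y_k)=u_B$. The other components of $y$ vanish because $\tau(y)=0$. ∎

If $r=m=n$, then $h=0$, and (3.5) is the LCP of order $s$ with
$$M=L_\Sigma-Z_\Sigma J_\Sigma^{-1}Y_\Sigma,\qquad q=c_\Sigma-Z_\Sigma J_\Sigma^{-1}b_\Sigma.\tag{3.6}$$
Proposition 2.1 is the case in which $\Sigma=I$ can be used. By (3.3), the LCP (3.6) is available for every square system whose range has an interior point.

For instance, in Example 1 the choice $\Sigma=\operatorname{diag}(1,-1)$ gives $J_\Sigma=2$, and we obtain
$$x=\tfrac12-w_1+w_2,\qquad 0\le w\perp\begin{bmatrix}3/2\\1/2\end{bmatrix}+\begin{bmatrix}0&1\\1&0\end{bmatrix}w\ge0.$$
The only solution is $w=0$, so the only root is $x=\frac12$.

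The sufficient conditions in [16, Corollary 3.1] now extend to characterizations. Recall that $M$ is a Q-matrix if $\operatorname{SOL}(q,M)\neq\emptyset$ for all $q$. It is a P-matrix if and only if $\operatorname{SOL}(q,M)$ is a singleton for all $q$ [4, Theorem 3.3.7]. For nonsingular $J$, the role of P-matrices is also discussed in [8].

**Corollary 3.1.** *Suppose that Assumption 2.1 holds with $m=n$. There is a root for every $(b,c)$ if and only if $r=n$ and the matrix $M$ in (3.6) is a Q-matrix. There is exactly one root for every $(b,c)$ if and only if $r=n$ and $M$ is a P-matrix.*

*Proof.* If $r<n$, then $f$ is not surjective by (3.3), so some choice of $b$ leaves no root. If $r=n$, then the formulation is one-to-one, and $q$ in (3.6) takes every value in $\mathbb R^s$ as $(b,c)$ varies. ∎

For $m=1$, Zhang and Khan showed that $f$ has a global minimum if and only if the form with $(b,c)$ replaced by $(1,0)$ has no root [16, Lemmas 4.2 and 4.3]. This test is a nonsquare system when $n>1$. Applying Theorem 3.1 to it, and to $f-\gamma$, gives the following.

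**Corollary 3.2.** *Suppose that Assumption 2.1 holds with $m=r=1$, and let $(q(b,c),M)$ be the LCP (3.5), of order $s+n-1+\nu$. Then $f$ has a global minimum if and only if $\operatorname{SOL}(q(1,0),M)=\emptyset$. In that case, the minimum value is the least $\gamma$ for which $\operatorname{SOL}(q(b-\gamma,c),M)\ne\emptyset$.*

### 3.2 A smaller formulation for fixed constant terms

When $b$ and $c$ are fixed, all $m-r$ leftover equations can be replaced by one inequality. We first compress the system to $r+1$ equations. Compression by generic linear combinations is classical [13], and the explicit Wronskian choice below is borrowed from work on subspace designs [9].

**Lemma 3.2.** *Suppose that Assumption 2.1 holds with $r<m$. There exist $W\in\mathbb R^{(r+1)\times m}$ and $a\in\mathbb R^{r+1}$ such that, for every $\Sigma$:*

1. *$W$ is injective on the column space of $[\,J_\Sigma\ \ b_\Sigma\,]$;*
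2. *$\eta a\notin W(b_\Sigma+\operatorname{range}J_\Sigma)$ whenever $0<\eta\le1$.*

*Proof.* Associate with $v\in\mathbb R^m$ the polynomial $\pi_v(\xi):=\sum_iv_i\xi^{i-1}$. Linearly independent real polynomials have a Wronskian determinant that is not identically zero [3]. Consider the finitely many Wronskians of independent sets of columns of the matrices $[\,J_\Sigma\ \ b_\Sigma\,]$. Choose $\xi_0$ at which none of them vanishes, and define
$$Wv:=\bigl(\pi_v(\xi_0),\ \pi_v'(\xi_0),\ \dots,\ \pi_v^{(r)}(\xi_0)\bigr).$$
The first $j$ rows of $W$ are then injective on the span of any $j$ independent columns of $[\,J_\Sigma\ \ b_\Sigma\,]$. This matrix has rank at most $r+1$, which proves property 1.

Similarly, the first $r$ rows of $W$ are injective on $\operatorname{range}J_\Sigma$. Hence $W(b_\Sigma+\operatorname{range}J_\Sigma)$ contains at most one vector of the form $(0,\dots,0,\eta_\Sigma)$. Choose $\varepsilon>0$ smaller than every positive $\eta_\Sigma$. Then $a:=(0,\dots,0,\varepsilon)$ has property 2. ∎

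**Theorem 3.2.** *Suppose that Assumption 2.1 holds. There is an LCP formulation of order*
$$N_{\rm fix}:=s+\max\{n-r+\nu,\ [m>r]\},$$
*which is one-to-one if the form is reduced.*

*Proof.* If $m=r$, use Theorem 3.1. Otherwise take $W$ and $a$ from Lemma 3.2, and define $\hat f:\mathbb R^{n+1}\to\mathbb R^{r+1}$ by the abs-normal form
$$\hat z=c+Zx+ct+L|\hat z|,\qquad \hat f(x,t)=Wb+WJx+(Wb-a)t+WY|\hat z|.$$
For $t\ge0$, the switching vector of $f$ at $x/(1+t)$ is $\hat z/(1+t)$, and so
$$\hat f(x,t)=(1+t)\left(Wf\Bigl(\frac{x}{1+t}\Bigr)-\frac{t}{1+t}\,a\right).$$
By (3.3) and property 2, this is nonzero when $t>0$. By (3.3) and property 1, it vanishes at $t=0$ exactly when $f(x)=0$. Thus
$$\hat f(x,t)=0\ \text{ and }\ t\ge0\quad\Longleftrightarrow\quad f(x)=0\ \text{ and }\ t=0.\tag{3.7}$$

The Jacobians of the new form are $\hat J_\Sigma=[\,WJ_\Sigma\ \ \ Wb_\Sigma-a\,]$. By property 2 with $\eta=1$, the last column lies outside the range of $WJ_\Sigma$. Together with property 1, this gives $\ker\hat J_\Sigma=\ker J_\Sigma\times\{0\}$. So the new form has rank $r+1$, equal to its number of equations. It has the same $k$ as the original form and, by (3.1), the same $\nu$.

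Apply Theorem 3.1 to $\hat f$. We obtain an LCP (3.5) with $h=k+\nu$ whose second slack is identically zero. Its solutions yield the roots $(x(\lambda),t(\lambda))$ of $\hat f$. It remains to impose $t(\lambda)\ge0$.

If $h\ge1$, replace the second line of this LCP by
$$0\le y\perp t(\lambda)e\ge0.$$
A solution of the modified LCP solves the unmodified one and has $t(\lambda)\ge0$, so $t(\lambda)=0$ by (3.7). Conversely, every solution of the unmodified LCP with $t(\lambda)=0$ solves the modified one.

If $h=0$, append a scalar variable $y_0$ and the condition
$$0\le y_0\perp t(\lambda)-y_0\ge0.$$
This forces $t(\lambda)\ge0$, hence $t(\lambda)=0$ and $y_0=0$. Conversely, it holds when $t(\lambda)=y_0=0$.

In both cases, the solutions correspond bijectively to the solutions of the unmodified LCP with $t(\lambda)=0$. The claims now follow from (3.7) and Theorem 3.1. ∎

The orders in the two theorems are as follows. Proposition 2.1 covers part of the first row.

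| Case | Uniform in $(b,c)$ | Fixed $(b,c)$ |
|---|---|---|
| $r=m=n$ | $s$ | $s$ |
| $r=m<n$ | $s+n-m+\nu$ | $s+n-m+\nu$ |
| $r=n<m$ | $s+m-n+1$ | $s+1$ |
| $r<\min(m,n)$ | $s+\max\{n-r+\nu,\ m-r+1\}$ | $s+n-r+\nu$ |

Since reduced forms have $n-r\le s$, we obtain a bound that involves neither $m$ nor $n$.

**Corollary 3.3.** *Every reduced abs-normal form with $s\ge1$ has a one-to-one LCP formulation of order at most $2s$.*

Any form can be made reduced by keeping a column basis of $\left[\begin{smallmatrix}Z\\J\end{smallmatrix}\right]$ and setting the other unknowns to zero. Adding $\ker Z\cap\ker J$ to the resulting roots recovers all roots of $f$.

## 4 Minimality of the new formulations

This section bounds the order of all formulations in the sense of Definition 2.2. Their variables need not be related to $z$, and they need not be one-to-one.

### 4.1 Affine images of LCP solution sets

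We use two counting arguments, both in the spirit of Kraft's inequality. The first limits the number of pieces of large dimension, and is a polyhedral analogue of Bézout's inequality. The second limits the number of pieces of small dimension.

**Lemma 4.1.** *Let $M\in\mathbb R^{N\times N}$, let $q:\mathbb R^\mu\to\mathbb R^N$ and $\chi$ be affine maps, and define*
$$G:=\{(\theta,\chi(\theta,\lambda)):\ \theta\in\mathbb R^\mu,\ \lambda\in\operatorname{SOL}(q(\theta),M)\}.$$
*Suppose that $G$ is the union of $2^s$ polyhedra $G_j$ of dimension $d$ with pairwise distinct affine hulls.*

*(a) Then $N\ge s+d-\mu$. The inequality is strict if some $G_j$ contains a line on which $\theta$ is constant.*

*(b) If $d\le\mu$ and the projection of $G$ onto the $\theta$-space has empty interior, then $N\ge s+\mu-d+1$.*

*Proof.* Write $\omega:=q(\theta)+M\lambda$ and $\psi(\theta,\lambda):=(\theta,\chi(\theta,\lambda))$. Let $\Pi\subset\mathbb R^{\mu+N}$ be the polyhedron defined by the $2N$ inequalities $\lambda\ge0$, $\omega\ge0$. For $\alpha\subset\{1,\dots,N\}$, let $T_\alpha$ be the face of $\Pi$ on which $\omega_i=0$ for $i\in\alpha$ and $\lambda_i=0$ for $i\notin\alpha$. With $T:=\bigcup_\alpha T_\alpha$, we have $G=\psi(T)$.

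Say that a face $F$ of $\Pi$ *carries* $j$ if $F\subset T$ and $\operatorname{aff}\psi(F)=\operatorname{aff}G_j$. No face carries two indices. For each face $F\subset T$, the image $\psi(F)$ is a convex subset of $G$, and so has dimension at most $d$. This has two consequences.

- If $F$ carries $j$, then so does every face $F'$ with $F\subset F'\subset T$.
- If a family of faces has union $T$, then for each $j$ one of them carries $j$. Indeed, one of their images meets $G_j$ in dimension $d$.

(a) We claim that, for each nonempty face $F$ of $\Pi$, the set $F\cap T$ is the union of a family of nonempty faces $F'$ with
$$\sum_{F'}2^{\dim F'}\le2^{\dim F}.$$
This is clear if $F\subset T$. Otherwise, for some $i$, both $\lambda_i$ and $\omega_i$ are positive at a point of $F$. Then $F\cap T$ is covered by the faces $F\cap\{\lambda_i=0\}$ and $F\cap\{\omega_i=0\}$. Each is empty or has smaller dimension than $F$, so the claim follows by induction on $\dim F$.

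Apply the claim to $\Pi$. The resulting family contains a different face of dimension at least $d$ for each $j$. Hence $2^s2^d\le2^{\mu+N}$.

Suppose that equality holds. Then the family consists of exactly one face $F_j$ carrying each $j$, and $\dim F_j=d$. Thus $\psi$ is injective on $\operatorname{aff}F_j$. The points of $G_j$ outside the other affine hulls are dense in $G_j$, and they lie in the polyhedron $\psi(F_j)$. Hence $G_j\subset\psi(F_j)$. A line in $G_j$ with constant $\theta$ would therefore lift to a line in $F_j$ with constant $\theta$. This is impossible, because $\lambda\ge0$.

(b) For each $j$, choose a face $F_j$ of least dimension that carries $j$. Suppose that $\dim F_j>d$. Then $\psi$ is constant along a nonzero direction $(0,\zeta)$ parallel to $F_j$. Since $\lambda\ge0$, each line in this direction through a point of $F_j$ meets a proper face of $F_j$. The images of the proper faces thus cover $\psi(F_j)$, and one of these faces carries $j$, contrary to minimality. So $\dim F_j=d$.

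The inequalities that are tight throughout $F_j$ define its affine hull, so their gradients have rank $N+\mu-d$. Complementarity at a relative interior point shows that they include at least one of $\lambda_i\ge0$ and $\omega_i\ge0$ for every $i$. Let $\rho_j$ be the number of indices $i$ for which they include both. Then $\rho_j\ge\mu-d$.

The inclusion $F_j\subset T_\alpha$ holds for exactly $2^{\rho_j}$ sets $\alpha$. Each such $T_\alpha$ carries $j$, so no $\alpha$ occurs for two different $j$. Therefore
$$2^N\ge\sum_j2^{\rho_j}\ge2^{s+\mu-d}.$$

Suppose that $N=s+\mu-d$. Then every $\rho_j$ equals $\mu-d$, and every $\alpha$ occurs. In particular, $F_j\subset T_\emptyset$ for some $j$. The $N+\mu-d$ inequalities that are tight on this face have independent gradients, and they include all of $\lambda\ge0$. Hence the functions $q_i$ for which $\omega_i$ vanishes on $F_j$ have independent gradients. At a relative interior point $(\theta,0)$ of $F_j$, these $q_i$ vanish and the others are positive. So some nearby $\theta'$ satisfies $q(\theta')>0$. Then $\lambda=0$ solves the LCP for all parameters near $\theta'$, which contradicts the hypothesis on the projection of $G$. ∎

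### 4.2 Minimal orders

Call a form *irredundant* if no matrix $Y(\Sigma-L)^{-1}$ has a zero column. This says that each $c_i$ affects the output under every choice of signs. For $L=0$, it says that $Y$ has no zero column.

Say that a uniform formulation *recovers $|z|$* if some affine function of $(b,c,\lambda)$ equals, at each solution $\lambda$, the value of $|z|$ at the corresponding root. The formulations of [16] and Theorem 3.1 do so, since $|z|=u+w$.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, and consider a uniform formulation of order $N$. Suppose that the form is irredundant or that the formulation recovers $|z|$.*

1. *If $r=\min(m,n)$, then $N\ge N_{\rm unif}$.*
2. *If $r<m=n$, then $N>s$.*

*Proof.* We apply Lemma 4.1 with $\theta=(b,c)$ and $\mu=m+s$.

Suppose first that $|z|$ is recovered, and let $\chi$ return $(x,|z|)$. By (2.1), $G$ is the union of the $2^s$ polyhedra
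$$G_\Sigma:=\{(b,c,x,v):\ v\ge0,\ \ b=-Jx-Yv,\ \ c=(\Sigma-L)v-Zx\}.$$
Each has dimension $d=n+s$. Its affine hull is the graph of a linear function of $(x,v)$, and this function determines $\Sigma$.

Suppose instead that the form is irredundant. Let $\chi$ return only $x$, and drop the coordinate $v$ from $G_\Sigma$. The map $(x,v)\mapsto(x,c)$ is invertible, so the dimension is still $n+s$. The affine hull is now given by
$$b=-J_\Sigma x-Y(\Sigma-L)^{-1}c.$$
If the hulls for $\Sigma$ and $\Sigma'$ coincide, then $Y(\Sigma-L)^{-1}=Y(\Sigma'-L)^{-1}=:D$. This gives $D(\Sigma-\Sigma')=0$, and so $\Sigma=\Sigma'$. The lemma thus applies in both cases.

If $r=m$, then $N_{\rm unif}=s+n-m+\nu$. Part (a) gives $N\ge s+n-m$. If $\nu=1$, the inequality is strict, since $x$ can move along a line in $\ker Z\cap\ker J$ with $(b,c,v)$ fixed.

If $r<m$ and $n\le m$, then (3.2) shows that the projection of each $G_\Sigma$ onto $(b,c)$ has dimension at most $s+r<\mu$. Part (b) gives $N\ge s+m-n+1$. This proves the first claim when $r=n<m$, and also the second claim. ∎

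For fixed $m,n,s$, irredundancy and $r=\min(m,n)$ both hold outside a proper algebraic set of matrices $(Z,L,J,Y)$. Hence (3.5) is a smallest uniform formulation for almost every form. For irredundant square forms, the conclusion of Proposition 2.1 holds if and only if $r=n$.

We next determine the worst case for every positive rank. The examples use the sawtooth functions familiar from depth separations for neural networks [14].

**Theorem 4.2.** *Fix $m$, $n$, $s$, and $r$ with $1\le r\le\min(m,n)$.*

1. *The least $N$ such that every form with these parameters has a uniform formulation of order at most $N$ is*
$$N=\begin{cases}s&\text{if }r=m=n,\\ s+\max(m,n)-r+1&\text{otherwise.}\end{cases}$$
2. *For each value of $\nu$ that can occur with these parameters, there is a form for which every formulation, uniform or not, has order at least $s+n-r+\nu$.*

*Proof.* Define $\phi_0(t):=t$ and $\phi_j(t):=2|\phi_{j-1}(t)|-1$. This is an abs-normal form with $j$ switching variables, and all its Jacobians $J_\Sigma$ equal $\pm2^j$. By induction, $\mathbb R$ splits into $2^j$ intervals, on each of which $\phi_j$ is affine and takes every value in $[-1,1]$. Each interval has one zero of $\phi_j$ in its interior, so the $2^j$ affine pieces are distinct.

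For the second claim, consider first
$$f(x):=(\phi_s(x_1),x_2,\dots,x_r,0,\dots,0).\tag{4.1}$$
This form has rank $r$ and $\nu=[n>r]$. Its roots form $2^s$ disjoint affine subspaces of dimension $n-r$. Lemma 4.1(a) with $\mu=0$ gives $N\ge s+n-r+[n>r]$.

The only other possibility is $\nu=0$ with $1\le k=n-r\le s$. In this case take
$$f(x):=\Bigl(x_1-\phi_{s-k+1}(x_{r+1})-\sum_{i=r+2}^n|x_i|,\ \ x_2,\dots,x_r,0,\dots,0\Bigr).$$
This form is reduced, has rank $r$, and uses $s$ absolute values. Its root set is the graph of a function on $\mathbb R^k$ with $2^{s-k+1}2^{k-1}=2^s$ distinct affine pieces on polyhedral domains. Lemma 4.1(a) gives $N\ge s+k$.

For the first claim, the upper bound follows from Theorem 3.1, since $\nu\le[n>r]$. If $n\ge m$, then (4.1) gives the matching lower bound. If $m>n$, take
$$f(x):=(x_1,\dots,x_r,\phi_s(x_1),0,\dots,0),$$
which has rank $r$. Replace $b$ by $b-\theta$ in a uniform formulation. The resulting LCP is solvable exactly when $\theta\in f(\mathbb R^n)$. This set is a union of $2^s$ polyhedra of dimension $r<m$ with distinct affine hulls. Lemma 4.1(b), with $\mu=m$ and $\chi=0$, gives $N\ge s+m-r+1$. ∎

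Thus, for $r\ge1$, the order $N_{\rm fix}$ is also optimal in the worst case, except possibly when $r=n<m$. In that case we prove only that the optimal order is $s$ or $s+1$. Taking $\nu=0$ and $n-r=s$ shows that the bound $2s$ in Corollary 3.3 is sharp.

## 5 Computing the formulations

Although $r$ is a maximum over $2^s$ matrices, no enumeration is needed. The first step below follows the approach of [2].

**Proposition 5.1.** *For rational data, the formulations in Theorems 3.1 and 3.2 can be computed in deterministic polynomial time.*

*Proof.* In the matrix
$$\begin{bmatrix}Z&L-I&L+I\\J&Y&Y\end{bmatrix},$$
pair column $n+i$ with column $n+s+i$ for $i=1,\dots,s$. Up to column order, the matrices $A_\Sigma$ are exactly those obtained by keeping the first $n$ columns and one column from each pair. By (3.2), $s+r$ is the largest size of a linearly independent set of columns with at most one member from each pair.

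Such a set is a largest common independent set of a linear matroid and a partition matroid. Edmonds's algorithm [7] finds one in polynomial time. Any $\Sigma$ for which $A_\Sigma$ contains this set has $\operatorname{rank}J_\Sigma=r$. The rest of Definition 3.2 is Gaussian elimination.

For Theorem 3.2, we must also choose $\xi_0$ and $\varepsilon$ in Lemma 3.2. Determinants of rational matrices have polynomial encoding length, and a solvable rational linear system has a solution of polynomial encoding length [12, Section 3.2]. So the entries of $J_\Sigma$ and $b_\Sigma$ have encoding lengths bounded by one polynomial in the input length, for all $\Sigma$. The same holds for the coefficients of the Wronskians, which are determinants of order at most $m$ with entries of degree less than $m$. By Cauchy's root bound, we may take $\xi_0=2^\beta$, where $\beta$ is a fixed polynomial in the input length.

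Each $\eta_\Sigma$ is then the unique value of $\eta$ among the solutions $(x,\eta)$ of $W(b_\Sigma+J_\Sigma x)=(0,\dots,0,\eta)$. It therefore has polynomial encoding length, and we may take $\varepsilon=2^{-\beta'}$ for another fixed polynomial $\beta'$. ∎

These worst-case values of $\xi_0$ and $\varepsilon$ are intended for exact arithmetic. Theorem 3.1 involves no such constants.

## 6 Examples

The first example has more unknowns than equations.

**Example 2.** Let $f(x)=|x_1|+|x_2|-1$, so that $s=n=2$, $m=r=1$, and $\nu=0$. With $\Sigma=I$ and $B=\{1\}$, Theorem 3.1 gives
$$0\le\begin{bmatrix}w_1\\w_2\\y\end{bmatrix}\perp\begin{bmatrix}0\\1\\0\end{bmatrix}+\begin{bmatrix}0&0&1\\-1&-1&-1\\0&0&0\end{bmatrix}\begin{bmatrix}w_1\\w_2\\y\end{bmatrix}\ge0,\qquad
x=\begin{bmatrix}y-w_1\\1-y-w_1-2w_2\end{bmatrix}.$$
The roots form the four edges of a square. By Lemma 4.1(a), no LCP of order less than three has a solution set that maps affinely onto them.

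The second example shows that fixing $(b,c)$ can strictly lower the order.

**Example 3.** Let $f(x)=(|x|-1,\ x-1)$, so that $s=n=r=1$ and $m=2$. This form is irredundant, so its smallest uniform formulation has order three. Both properties in Lemma 3.2 hold with $W=I$ and $a=(0,1)$, which gives
$$\hat f(x,t)=(|x|-1-t,\ \ x-1-2t).$$
With $\Sigma=1$ we find $x=1-4w$ and $t=-2w$. The proof of Theorem 3.2 then produces an LCP of order two:
$$0\le w\perp1-3w\ge0,\qquad 0\le y_0\perp-2w-y_0\ge0.$$
The first condition allows $w=0$ and $w=\frac13$. The second excludes $w=\frac13$, leaving the root $x=1$.

## 7 Conclusion

The reduction of abs-normal root-finding to a standard LCP needs neither a square system nor a nonsingular matrix. The rank $r$, which is computable in polynomial time, governs how many variables are needed beyond the $s$ switching variables. For uniform formulations, we have determined this number exactly in the worst case, and for almost every individual form. For fixed constant terms, it remains open whether order $s+1$ can always be lowered to $s$ when $r=n<m$ and $s\ge1$. The performance of complementarity solvers on these formulations has not been tested here.
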